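# Preferred Answer Sets in ABA⁺: A Trichotomy for Modular Translations

Claude

*Autonomous unpublished manuscript*

## Abstract

Answer set semantics is an instance of Assumption-Based Argumentation (ABA). Čyras and Toni hoped that preferred answer sets would likewise be an instance of ABA⁺, their extension of ABA with preferences. We determine when this is so, for finite normal programs with partially ordered rules and the three standard preference strategies. We consider modular translations into flat ABA⁺: rules are translated one at a time, priorities become preferences, and extensions may be discarded by a fixed test on two sentences. Over a given partial order of priority values, such a translation exists under stable semantics iff the order is an interval order. It exists under complete semantics iff the order does not contain arbitrarily many mutually incomparable two-element chains. Under preferred semantics it always exists. We also settle Čyras and Toni's conjecture on Principle I. Given Contraposition, the principle holds for preferred extensions of finite frameworks, but can fail for complete extensions and for preferred extensions of infinite frameworks.

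## 1 Introduction

ABA was introduced as a common foundation for non-monotonic formalisms (Bondarenko et al. 1997). A logic program, for instance, can be read rule by rule as an ABA framework whose stable extensions give its answer sets.

Both sides of this correspondence have since acquired preferences. In logic programming, priorities over rules select *preferred answer sets* (Brewka and Eiter 1999; Wang, Zhou and Lin 2000; Delgrande, Schaub and Tompits 2003). In ABA⁺ (Čyras and Toni 2016a), preferences over assumptions reverse attacks. Čyras and Toni (2016b) proved that stable extensions of ABA⁺ obey Brewka and Eiter's Principle I. They took this as a sign that the correspondence might survive the addition of preferences. They also conjectured that, under Contraposition, the principle holds for the other semantics.

Priorities can be compiled into ordinary program rules (Delgrande, Schaub and Tompits 2003), and hence into ABA, but that leaves the preference mechanism of ABA⁺ unused. The question is whether this mechanism can do the work of priorities. We therefore study translations in which the program determines the rules and assumptions, and the priority order affects only the preferences.

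For modular translations of this kind we give a complete answer under stable, complete and preferred semantics (Theorem 2). It depends on one parameter, the largest number of mutually incomparable two-element chains among the priority values. Stable semantics suffices exactly when this number is at most one, which covers all total preorders. Complete semantics suffices exactly when it is finite, and preferred semantics always suffices. In the last two cases, extensions that fail a fixed test are discarded. The impossibility results need no complexity-theoretic assumptions.

Section 2 gives background, and Section 3 states the main theorem. Sections 4, 5 and 6 prove it for stable, preferred and complete semantics. Section 4 also determines how many assumptions stable semantics needs when modularity is dropped. Section 7 treats Principle I. Related work is discussed in Section 8, and Section 9 concludes.

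## 2 Preliminaries

### 2.1 ABA⁺

We follow Čyras and Toni (2016b).

**Definition 1.** An *ABA⁺ framework* consists of a language, a set of rules $\varphi_0\leftarrow\varphi_1,\dots,\varphi_m$, a set $\mathcal A$ of assumptions, a contrary $\overline\alpha$ for each $\alpha\in\mathcal A$, and a preorder on $\mathcal A$ with strict part $\prec$. All our frameworks are *flat*: no assumption is the head of a rule.

We write $S\vdash\varphi$ if there is a finite deduction tree for $\varphi$ whose leaves other than $\top$ are labelled by exactly the members of $S\subseteq\mathcal A$. The set $S$ is its *support*. Let $Cn(E)=\{\varphi: S\vdash\varphi\text{ for some }S\subseteq E\}$.

**Definition 2.** A set $A\subseteq\mathcal A$ *attacks* $B\subseteq\mathcal A$ if either

- $S\vdash\overline\beta$ for some $S\subseteq A$ and $\beta\in B$, and no $\delta\in S$ has $\delta\prec\beta$ (a *normal* attack); or
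- $S\vdash\overline\alpha$ for some $S\subseteq B$ and $\alpha\in A$, and some $\delta\in S$ has $\delta\prec\alpha$ (a *reverse* attack).

A set $E$ is *conflict-free* if it does not attack itself. It *defends* $A$ if it attacks every attacker of $A$. A conflict-free set $E$ is

- *stable* if it attacks $\{\beta\}$ for every assumption $\beta\notin E$;
- *admissible* if it defends $E$;
- *complete* if it is admissible and contains every $\alpha$ such that it defends $\{\alpha\}$;
- *preferred* if it is $\subseteq$-maximally admissible.

Attack is monotone in both arguments. A set $E$ is conflict-free iff no $\beta\in E$ has $\overline\beta\in Cn(E)$, whatever the preferences. Call $\delta$ *low* if $\delta\prec\alpha$ for some $\alpha$. A set without low members suffers no reverse attack.

**Definition 3.** A framework satisfies *Contraposition* if $S\vdash\overline\beta$ and $\alpha\in S$ imply $(S\setminus\{\alpha\})\cup\{\beta\}\vdash\overline\alpha$. It satisfies *Weak Contraposition* (Čyras and Toni 2016c) if, whenever $S\vdash\overline\beta$ and $S$ has a member below $\beta$, some $\prec$-minimal such member $\alpha$ has $\overline\alpha\in Cn((S\setminus\{\alpha\})\cup\{\beta\})$.

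### 2.2 Ordered Logic Programs

Fix an infinite set $At$ of atoms. A *literal* is $a$ or $\mathit{not}\ a$, for $a\in At$. A *program* $P$ is a finite non-empty set of rules $r$, each with an atom $head(r)$ and a list $body(r)$ of literals. The atoms occurring positively and negatively in the body form $pos(r)$ and $neg(r)$.

A set $X\subseteq At$ is an *answer set* if it is the least model of $\{head(r)\leftarrow pos(r): r\in P,\ neg(r)\cap X=\emptyset\}$. A rule is *generating* if its body is true in $X$. The heads of the generating rules make up $X$.

The *standard framework* of $P$ has the rules of $P$ and, for each atom $a$ of $P$, the assumption $\mathit{not}\ a$ with contrary $a$. Its stable extensions are the sets $\Delta_X=\{\mathit{not}\ a: a\text{ occurs in }P,\ a\notin X\}$ for answer sets $X$, and $Cn(\Delta_X)\cap At=X$ (Bondarenko et al. 1997).

An *ordered program* is a pair $(P,<)$, where $<$ is a strict partial order on $P$. Here $r<s$ gives $s$ the higher priority. We consider the strategies $\mathsf B$ (Brewka and Eiter), $\mathsf W$ (Wang, Zhou and Lin) and $\mathsf D$ (Delgrande, Schaub and Tompits), in the uniform formulation of Schaub and Wang (2003).

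**Definition 4.** Let $X$ be an answer set and $Y\subseteq X$. A rule $r$ is *settled by $Y$* if $pos(r)\not\subseteq X$, or $neg(r)\cap Y\ne\emptyset$, or the clause for the chosen strategy holds:

- $\mathsf B$: $head(r)\in X$;
- $\mathsf D$: $pos(r)\subseteq Y$ and $neg(r)\cap X=\emptyset$;
- $\mathsf W$: the clause for $\mathsf D$ holds, or $head(r)\in Y$.

The set $X$ is a *preferred answer set* if its generating rules can be listed as $r_1,\dots,r_m$, higher rules before lower ones, so that $\{head(r_j):j<i\}$ settles $r_i$ and every non-generating rule above $r_i$, for each $i$.

Henceforth any one of the three strategies is fixed. We handle them together through *reasons*. A reason is a pair $(K,N)$ of a set of literals and a set of atoms. The reasons of $r$ are:

- $(\{\mathit{not}\ b\},\emptyset)$ for $b\in pos(r)$, and $(\emptyset,\{b\})$ for $b\in neg(r)$;
- under $\mathsf B$, also $(\{head(r)\},\emptyset)$;
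- under $\mathsf D$ and $\mathsf W$, also $(\{\mathit{not}\ b:b\in neg(r)\},\,pos(r))$;
- under $\mathsf W$, also $(\emptyset,\{head(r)\})$.

Thus $Y$ settles $r$ iff $r$ has a reason $(K,N)$ with $K$ true in $X$ and $N\subseteq Y$. In particular, being settled is monotone in $Y$.

**Definition 5.** Let $X$ be an answer set. A *schedule* is a listing of all of $P$, higher rules before lower ones, in which each rule is settled by the heads of the earlier generating rules. For $U\subseteq P$, let $Y(U)$ be the set of heads of generating rules outside $U$. A *deadlock* is a non-empty $U\subseteq P$ none of whose $<$-maximal members is settled by $Y(U)$.

**Lemma 1.** *An answer set is preferred iff it has a schedule, iff it has no deadlock.*

*Proof.* Deleting the non-generating rules from a schedule gives a list as in Definition 4. Conversely, take such a list. Insert each non-generating rule just before the first generating rule below it, or at the end if there is none. Among rules inserted at the same place, put higher ones first. By transitivity, the result respects $<$. An inserted rule is settled by Definition 4, or, if it is at the end, because $X$ settles every non-generating rule.

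Given a schedule and $U\neq\emptyset$, the first member of $U$ is maximal in $U$ and is settled by a subset of $Y(U)$. So $U$ is not a deadlock. If there is no deadlock, build a schedule step by step: let $U$ be the set of rules not yet listed, and append a maximal member of $U$ that is settled by $Y(U)$. ∎

## 3 Modular Translations

Sentences of target frameworks are atoms or expressions $Q(a_1,\dots,a_n)$, where $n\ge0$, the $a_i$ are atoms, and $Q$ comes from an arbitrary vocabulary. Permutations of $At$ act on sentences by renaming. A sentence indexed by a rule, such as $g_r$, has this form: $Q$ records the shape of $r$, and the arguments list its atoms. Two sentences without arguments, $ok$ and $\mathit{fail}$, are distinguished.

**Definition 6.** A *modular translation* $\tau$ consists of a contrary map and

- finite sets $\mathcal R(r)$ of rules and $\mathcal A(r)$ of assumptions, for each program rule $r$;
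- sets $\Pi(r,s,\kappa)\subseteq\mathcal A(r)\times\mathcal A(s)$, for all program rules $r,s$ and each $\kappa\in\{<,>,=,\text{incomparable}\}$.

These data commute with renaming. The sets $\mathcal R(r)$ and $\mathcal A(r)$, and the contraries of members of $\mathcal A(r)$, mention only atoms of $r$.

The framework $\tau(P,<)$ has rules $\bigcup_{r\in P}\mathcal R(r)$ and assumptions $\bigcup_{r\in P}\mathcal A(r)$. Its strict preference is the union of the sets $\Pi(r,s,\kappa)$, where $r,s\in P$ and $\kappa$ says how $r$ compares with $s$.

The standard framework is a modular translation with every $\Pi(r,s,\kappa)$ empty.

**Definition 7.** A *scale* is a non-empty, possibly infinite, strict partial order $V$. An ordered program is *over $V$* if some map $v:P\to V$ satisfies $r<s\iff v(r)<v(s)$.

Pairs $x_1<y_1,\dots,x_m<y_m$ are *independent* if $x_i\not<y_j$ whenever $i\ne j$. We write $\operatorname{ind}(V)$ for the supremum of such $m$.

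By transitivity, elements of different independent pairs are distinct and incomparable. A program over $V$ has at most $\operatorname{ind}(V)$ independent pairs. The orders with $\operatorname{ind}(V)\le1$ are the *interval orders* (Fishburn 1970). Equivalently, their down-sets $\{x:x<y\}$ are linearly ordered by inclusion.

Preferred extensions of a finite flat framework always exist, whereas preferred answer sets need not. So we must allow some extensions to be discarded.

**Definition 8.** A set $E$ of assumptions is *successful* if $ok\in Cn(E)$ and $\mathit{fail}\notin Cn(E)$. A translation $\tau$ *captures preferred answer sets over $V$ under semantics $\sigma$* if, for every $(P,<)$ over $V$:

- $\tau(P,<)$ is a flat ABA⁺ framework; and
- the preferred answer sets are exactly the sets $Cn(E)\cap At$ for successful $\sigma$ extensions $E$.

**Theorem 2.** *For each of the strategies $\mathsf B$, $\mathsf W$, $\mathsf D$ and every scale $V$, a modular translation capturing preferred answer sets over $V$ exists*

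1. *under stable semantics iff $\operatorname{ind}(V)\le1$;*
2. *under complete semantics iff $\operatorname{ind}(V)$ is finite;*
3. *under preferred semantics always.*

*Where translations exist, they can be chosen to satisfy Weak Contraposition and, for fixed $V$, to have linearly many rules and assumptions. In cases 1 and 3 they can also be chosen so that each priority becomes a single preference, and successful extensions correspond bijectively to preferred answer sets. In case 1 no extension need be discarded.*

The theorem follows from Propositions 3, 4, 7, 9 and 10. Our lower bounds use only programs of the following kind.

**Example 9.** A *cell* $i$ consists of the rules $f_i:\ a_i\leftarrow$ and $d_i:\ b_i\leftarrow\mathit{not}\ a_i$, where $a_i\neq b_i$. A union of cells on disjoint atoms has one answer set, which consists of the $a_i$. Under each strategy $f_i$ is always settled, while $Y$ settles $d_i$ iff $a_i\in Y$. So the answer set is preferred iff some listing that respects $<$ puts each $f_i$ before $d_i$.

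For two cells with $f_2<d_1$ and $f_1<d_2$, there is no such listing. Yet neither $d_i$ is defeated by a rule of lower priority.

In the translation of a union of cells, each sentence is either *global* (it mentions no atom) or *local* to one cell. Each rule involves local sentences of at most one cell. All cells contribute the same global assumptions, and these have global contraries.

## 4 Stable Semantics

In the constructions below, each new assumption $\alpha$ has a new sentence $\overline\alpha$ as its contrary. Rules are given for every $r\in P$ and every reason $(K,N)$ of $r$, with $h=head(r)$. A set in a body stands for its members. Decorations apply elementwise, so that $N'=\{a':a\in N\}$.

### 4.1 Interval Orders

Extend the standard framework by assumptions $g_r$ ("$r$ is generating") and $c_r$ ("$r$ complains that its priority was ignored"), and by the rules

$$
\begin{array}{lll}
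\overline{g_r}\leftarrow \mathit{not}\ b\quad(b\in pos(r)), & \overline{g_r}\leftarrow b\quad(b\in neg(r)), & ok\leftarrow\top,\\
settled_r\leftarrow K,N', & h'\leftarrow g_r,settled_r, & \overline{c_r}\leftarrow settled_r,\\
complaint\leftarrow c_r, & \overline{c_r}\leftarrow complaint, & \overline{g_r}\leftarrow complaint.
\end{array}
$$

The only preferences are $g_s\prec c_r$ for $s<r$. Weak Contraposition holds because $\{c_r\}\vdash\overline{g_s}$ for all $r,s$.

**Proposition 3.** *If $\operatorname{ind}(V)\le1$, this translation captures preferred answer sets over $V$ under stable semantics, bijectively. Every stable extension is successful.*

*Proof.* Every set is successful. Each $\{c_r\}$ attacks itself, so a stable extension contains no $c_r$ and makes no reverse attacks. Its standard part is therefore $\Delta_X$ for an answer set $X$, and the extension equals
$$G_X=\Delta_X\cup\{g_r:r\text{ is generating}\}.$$
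Conversely, for an answer set $X$, the set $G_X$ is stable iff it normally attacks every $\{c_r\}$.

Let $Y_r$ be the least set $Y$ that contains $head(s)$ for every generating $s\not<r$ settled by $Y$. The primed atoms deducible from $G_X\setminus\{g_s:s<r\}$ are exactly those of $Y_r'$. So $G_X$ is stable iff every $r$ is settled by $Y_r$.

Suppose $X$ has a schedule. No rule listed before $r$ is below $r$. By induction along the schedule, the heads of the generating rules before $r$ lie in $Y_r$. Hence $Y_r$ settles $r$.

Suppose instead that $X$ has a deadlock $U$. As down-sets are nested, some $r\in U$ has a down-set containing that of every other member of $U$. Then every $s\in U$ with $s\not<r$, including $r$ itself, is maximal in $U$, and so is not settled by $Y(U)$. Thus a generating rule $s\not<r$ settled by $Y(U)$ lies outside $U$, and its head is in $Y(U)$. It follows that $Y_r\subseteq Y(U)$, so $Y_r$ does not settle $r$. Lemma 1 completes the proof. ∎

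### 4.2 Other Orders

The translation above wrongly accepts the two cells of Example 9. No other modular translation can avoid errors of this kind.

**Proposition 4.** *If $\operatorname{ind}(V)\ge2$, no modular translation captures preferred answer sets over $V$ under stable semantics.*

*Proof.* Suppose $\tau$ does, and let $x_1<y_1$ and $x_2<y_2$ be independent. Let $P$ have nine cells. For each of the four values, two cells have both their rules at that value. The ninth cell has its rule $d$ at $y_1$ and its fact $f$ at $x_2$.

List the values as $y_2,x_2,y_1,x_1$, and put facts first within each value. This gives a schedule. So $\tau(P,<)$ has a successful stable extension $E$.

Let $P'$ be a copy of $P$ on new atoms, with the indices 1 and 2 of its values exchanged. As an ordered program, $P'$ is a renaming of $P$. So the corresponding renaming $E'$ of $E$ is a successful stable extension of $\tau(P',<)$. In $P\cup P'$, the two ninth cells are ordered as in Example 9, so there is no preferred answer set. We show that $E\cup E'$ is nevertheless a successful stable extension of $\tau(P\cup P',<)$.

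First, the union creates no new preference between assumptions $\alpha,\beta$ of $\tau(P,<)$. Let $(\alpha,\beta)\in\Pi(r,s,\kappa)$ be a preference of the union, with $r,s$ not both in $P$.

- If $r,s\in P'$, then $\alpha$ and $\beta$ are global. Renaming $P'$ to $P$ gives $\alpha\prec\beta$ in $\tau(P,<)$.
- If $r\in P$ and $s\in P'$, then $\beta$ is global. Choose $s_0\in P$ with the same shape and value as $s$, in a cell other than that of $r$. Exchanging the cells of $s$ and $s_0$ fixes $r$, $\alpha$ and $\beta$, so $(\alpha,\beta)\in\Pi(r,s_0,\kappa)$. Since $r$ compares with $s_0$ as it does with $s$, again $\alpha\prec\beta$ in $\tau(P,<)$.
- The case $r\in P'$, $s\in P$ is symmetric.

The same holds for $P'$. So every attack in either framework persists, and $E\cup E'$ attacks every assumption outside it.

Second, compute $Cn(E)$ and $Cn(E')$ in their own frameworks. They contain the same global sentences, and the two frameworks share only global sentences. Hence any sentence of $\tau(P,<)$ in $Cn(E)\cup Cn(E')$ is in $Cn(E)$, and likewise for $P'$. So $Cn(E)\cup Cn(E')$ is closed under all rules and equals $Cn(E\cup E')$. It contains $ok$, but neither $\mathit{fail}$ nor the contrary of a member of $E\cup E'$. Thus $E\cup E'$ is successful and stable, a contradiction. ∎

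### 4.3 Dropping Modularity

**Definition 10.** An *order-independent encoding* of $P$ is any finite flat ABA framework in which some assumptions have an *owner* in $P$, together with a preference $\prec$ for each order $<$ on $P$. Whether $\alpha\prec\beta$ may depend only on $\alpha$, $\beta$ and, if both have owners, on how the owners compare. The encoding is *correct for $<$* if its successful stable extensions yield exactly the preferred answer sets of $(P,<)$.

In the worst case, such encodings need $\Theta(n\log n)$ assumptions for $n$ rules.

**Theorem 5.** *(a) Every program with $n\ge2$ rules has an order-independent encoding that is correct for all orders and has $O(n\log n)$ assumptions besides the standard ones.*

*(b) For each $n$, some program with $4n$ rules needs at least $\log_2 n!$ assumptions in any order-independent encoding that is correct for all orders consisting of two mutually incomparable chains.*

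*Proof.* (a) Extend the standard framework as follows. For each $r$, add $\lceil\log_2n\rceil$ pairs of mutually attacking assumptions, so that a stable extension chooses the bits of a number $\#r$. Add rules deriving $\mathit{before}_{r,s}$ from exactly those choices with $\#r<\#s$. Add assumptions $m_r,c_r$ owned by $r$, with $m_s\prec c_r$ iff $s<r$. Finally add $ok\leftarrow\top$, $\overline{c_r}\leftarrow c_r$ and, for all $s\in P$,
$$e_{r,s}\leftarrow m_s,\qquad e_{r,s}\leftarrow \mathit{before}_{r,s},\qquad head(s)^r\leftarrow body(s),\mathit{before}_{s,r},$$
together with $\overline{c_r}\leftarrow K,N^r,\{e_{r,s}:s\in P\}$.

A stable extension consists of some $\Delta_X$, a choice of numbers, and all the $m_s$. Such a set attacks $\{c_r\}$ iff $\#r<\#s$ for all $s<r$, and $r$ is settled by the heads of generating rules with smaller numbers. If this holds for all $r$, sorting by numbers gives a schedule. Conversely, the positions in a schedule provide such numbers.

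(b) Take cells $1,\dots,n,1',\dots,n'$. For permutations $\pi,\varrho$ of $\{1,\dots,n\}$, let $<_{\pi,\varrho}$ consist of the chains
$$d_{\pi(1)}>f_{\pi(1)'}>d_{\pi(2)}>f_{\pi(2)'}>\cdots\qquad\text{and}\qquad f_{\varrho(1)}>d_{\varrho(1)'}>f_{\varrho(2)}>d_{\varrho(2)'}>\cdots.$$
If $\pi=\varrho$, listing $f_i,d_i,f_{i'},d_{i'}$ for $i=\pi(1),\pi(2),\dots$ gives a schedule. Otherwise, some $i$ precedes some $j$ in $\pi$ and follows it in $\varrho$. Then each of $f_i,d_i,f_{j'},d_{j'},f_i$ would have to precede the next, so there is no schedule.

Choose a successful stable extension $E_\pi$ for each $<_{\pi,\pi}$, and suppose $E_\pi=E_\varrho=E$. Success and conflict-freeness do not depend on preferences. Whether $E$ attacks $\{\beta\}$ depends only on preferences involving $\beta$. Under $<_{\pi,\varrho}$, these are as under $<_{\pi,\pi}$ if $\beta$ is owned in the first chain, and as under $<_{\varrho,\varrho}$ otherwise. So $E$ is successful and stable for $<_{\pi,\varrho}$, which forces $\pi=\varrho$. There are therefore at least $n!$ sets of assumptions. ∎

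## 5 Preferred Semantics

This section and the next share a *base framework*. It extends the standard framework by assumptions $\xi$, $ok$ and $t_a$, for atoms $a$ of $P$, and by the rules
$$\overline\xi\leftarrow\xi,\qquad \overline{t_a}\leftarrow\mathit{not}\ a,\qquad\overline{ok}\leftarrow\mathit{not}\ a,\ t_a.$$
Write $[a]=t_a$ and $[\mathit{not}\ a]=\mathit{not}\ a$. For an answer set $X$, let
$$E_X=\Delta_X\cup\{t_a:a\in X\}\cup\{ok\}.$$
We shall add no further rules for atoms, $\overline{t_a}$ or $\overline\xi$, and no preferences involving base assumptions. The next lemma holds in any such flat enlargement.

**Lemma 6.**

*(a) No conflict-free set attacks $\{\xi\}$. Hence no conflict-free set defends an assumption attacked by $\{\xi\}$.*

*(b) Let $E$ be admissible with $ok\in E$, and put $X=Cn(E)\cap At$. Then $X$ is an answer set, and the base part of $E$ lies between $\Delta_X$ and $E_X$. Moreover, $\overline{[\ell]}\in Cn(E)$ iff the literal $\ell$ is false in $X$.*

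*(c) For an answer set $X$, the set $E_X$ attacks the support of every deduction, by base rules, of the contrary of one of its members.*

*Proof.* (a) The assumption $\xi$ is not low, and deducing $\overline\xi$ requires $\xi$.

(b) The set $E$ must attack each $\{\mathit{not}\ a,t_a\}$, and can do so only normally. So $a\in X$ or $\mathit{not}\ a\in E$, and conflict-freeness excludes having both. Thus the standard part of $E$ is stable in the standard framework and equals $\Delta_X$. The remaining claims follow from the rule for $\overline{t_a}$.

(c) Each such support contains $[\ell]$ for a literal $\ell$ false in $X$. ∎

We now let maximality search for a deadlock. Add assumptions $u_r$ ("$r$ is in the deadlock"), $v_r$ ("$r$ is outside it"), $w_r$ and $z$, and the rules

$$
\begin{array}{lll}
h^\circ\leftarrow v_r,[body(r)], & move\leftarrow\xi,w_r,[K],N^\circ, & \overline{u_r}\leftarrow move,\\
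\overline{u_r}\leftarrow v_r, & \overline{v_r}\leftarrow u_r, & \overline{v_r}\leftarrow z,\\
\overline{w_r}\leftarrow v_r, & \overline{w_r}\leftarrow\xi, & \mathit{fail}\leftarrow u_r,\\
\overline z\leftarrow u_r, & \overline z\leftarrow\xi.
\end{array}
$$

The only preferences are $w_r\prec u_s$ for $r<s$. A deduction of $move$ objects that some rule $r$ could be scheduled next. A higher rule in the deadlock reverses this objection. Every reversed deduction contains $\xi$, and $\{\xi\}\vdash\overline{w_r}$, so Weak Contraposition holds.

**Proposition 7.** *This translation captures preferred answer sets over every scale under preferred semantics, bijectively.*

*Proof.* By Lemma 6(a), no admissible set contains $\xi$, $z$ or any $w_r$. We first prove two claims.

*Claim 1. If $E$ is admissible, $ok\in E$ and $U=\{r:u_r\in E\}$ is non-empty, then $U$ is a deadlock for $X=Cn(E)\cap At$.*

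Suppose some maximal $r\in U$ is settled by $Y(U)$, through a reason $(K,N)$. For each $a\in N$, choose a generating rule $s\notin U$ with head $a$. This gives a deduction of $move$. Its support $B$ consists of $\xi$, $w_r$, assumptions $[\ell]$ with $\ell$ true in $X$, and assumptions $v_s$ with $s\notin U$. Since $w_r\not\prec u_r$, the set $B$ normally attacks $\{u_r\}$.

Now $v_r\notin E$ by conflict-freeness. Also $\xi,z\notin E$, and $u_s\notin E$ for $s\notin U$. Together with Lemma 6(b), this shows that $E$ does not attack $B$ normally. The only possible low member of $B$ is $w_r$, so a reverse attack would need $s\in U$ with $r<s$. There is none, which contradicts admissibility.

*Claim 2. If $U$ is a deadlock for an answer set $X$, then $E=E_X\cup\{u_r:r\in U\}\cup\{v_r:r\notin U\}$ is admissible.*

Since $\xi,z\notin E$, the set $E$ is conflict-free. It has no low member, so it suffers only normal attacks. Lemma 6(c) handles the attacks on $E_X$. Further, $E$ attacks $\{v_r\}$ for $r\in U$, $\{u_r\}$ for $r\notin U$, and $\{z\}$, since $U\ne\emptyset$. It remains to attack the support $B$ of any deduction of $move$, say through $r$ and $(K,N)$.

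- If $r\notin U$, then $\{v_r\}$ attacks $\{w_r\}$.
- If $r<s$ for some $s\in U$, then $B\vdash\overline{u_s}$ and $w_r\prec u_s$. So $E$ attacks $B$ in reverse.
- Otherwise $r$ is maximal in $U$ and is not settled by $Y(U)$. If some $\ell\in K$ is false, $E$ attacks $\{[\ell]\}$. If not, some $a\in N$ is outside $Y(U)$. The rule $s$ used to deduce $a^\circ$ is then non-generating or in $U$. So $E$ attacks a member of $[body(s)]$ or attacks $\{v_s\}$.

This proves Claim 2.

An admissible set with no $u_r$ cannot attack $\{z\}$, so it has no $v_r$ either. By Lemma 6(b), every successful admissible set is therefore contained in $E_X$, where $X$ is its answer set. Each $E_X$ is successful and admissible. So the successful preferred extensions are precisely those $E_X$ with no admissible proper superset.

An admissible superset of $E_X$ deduces $X$ and contains $\Delta_X$, so its answer set is $X$. If it is a proper superset, it must contain some $u_r$. By the two claims, such a superset exists iff $X$ has a deadlock. Now apply Lemma 1. ∎

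## 6 Complete Semantics

### 6.1 Bounded Independence

Let $k\ge1$ and $\operatorname{ind}(V)\le k$, and let $(P,<)$ be over $V$.

**Definition 11.** A *plan* for an answer set $X$ consists of a set $C$ of generating rules and a reason $\rho_r=(K_r,N_r)$ for each $r\in P$. Each $K_r$ must be true in $X$, and each atom of $N_r$ must be the head of a rule in $C$.

Write $r\to s$ if $s\in C$ and $head(s)\in N_r$, and let $\to^+$ be the transitive closure. For $m\ge1$, an *$m$-loop* is a sequence
$$r_1\to^+s_1\le r_2\to^+s_2\le\dots\le r_m\to^+s_m\le r_1.$$
Indices in a loop are read modulo $m$.

**Lemma 8.** *An answer set is preferred iff it has a plan with no $m$-loop for $m\le k$.*

*Proof.* Given a schedule, let $C$ contain the first generating rule for each atom of $X$. Let $\rho_r$ witness that $r$ is settled at its position. If $r\to s$ or $r<s$, then $s$ precedes $r$. So there is no loop.

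Conversely, take a plan that has a loop, and choose one with $m$ least. Suppose $m\ge2$. Then $s_i\ne r_{i+1}$, since otherwise two segments could be merged. Also $s_i\not\le r_j$ for $j\ne i+1$, since otherwise the segments $j,j+1,\dots,i$ would form a shorter loop. So the pairs $s_i<r_{i+1}$ are independent, and $m\le k$.

Hence a plan without $m$-loops for $m\le k$ has no loops at all. The union of $\to$ and $<$ is then acyclic. Listing $s$ before $r$ whenever $r\to s$ or $r<s$ gives a schedule. ∎

Extend the base framework by the following assumptions:

- *choices* $p_r$ and $q_{r,\rho}$, for each reason $\rho$ of $r$;
- for each choice $\alpha$, a *rival* $\alpha^-$, with rules $\overline\alpha\leftarrow\alpha^-$ and $\overline{\alpha^-}\leftarrow\alpha$;
- $c_r$ and, for $1\le i\le m\le k$, the assumptions $start^{m,i}_r$, $end^{m,i}_r$ and $judge^{m,i}_r$.

For $\rho=(K,N)$ and $a\in N$, and with $i+1$ read modulo $m$, add the rules

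$$
\begin{array}{ll}
h^*\leftarrow p_r,body(r), & \overline{c_r}\leftarrow q_{r,\rho},K,N^*,\\
at^{m,i}_r\leftarrow start^{m,i}_r, & need^{m,i}_a\leftarrow at^{m,i}_r,q_{r,\rho},\\
at^{m,i}_r\leftarrow need^{m,i}_h,p_r, & path^{m,i}\leftarrow need^{m,i}_h,p_r,end^{m,i}_r,\\
loop^m\leftarrow\xi,path^{m,1},\dots,path^{m,m},\quad & \overline{judge^{m,i}_r}\leftarrow loop^m,start^{m,i+1}_r,\\
\overline{ok}\leftarrow c_r, & \overline{ok}\leftarrow loop^m,\\
\overline{start^{m,i}_r}\leftarrow\xi, & \overline{end^{m,i}_r}\leftarrow\xi.
\end{array}
$$

The only preferences are $end^{m,i}_s\prec judge^{m,i}_r$ for $s\not\le r$. As before, $\xi$ ensures Weak Contraposition.

A deduction of $loop^m$ traces, for each $i$, a path of at least one step from a rule $r_i$ to a rule $s_i$. A step from $r$ to $s$ uses choices $q_{r,(K,N)}$ and $p_s$ with $head(s)\in N$. The support consists of these choices, $\xi$, and the assumptions $start^{m,i}_{r_i}$ and $end^{m,i}_{s_i}$.

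**Proposition 9.** *If $\operatorname{ind}(V)\le k$, this translation captures preferred answer sets over $V$ under complete semantics.*

*Proof.* Let $E$ be successful and complete, with answer set $X$. Let $C$ consist of the generating rules $s$ with $p_s\in E$. To defend $ok$, the set $E$ must deduce each $\overline{c_r}$. This provides reasons $\rho_r$, with $q_{r,\rho_r}\in E$, which together with $C$ form a plan.

Suppose the plan has an $m$-loop with $m\le k$. Let $B$ be the support of the deduction of $loop^m$ that traces it. Then $B$ normally attacks $\{ok\}$. The choices in $B$ belong to $E$, and $\xi\notin E$, so $E$ does not attack $B$ normally. A reverse attack needs a subset of $B$ that deduces some $\overline{judge^{m',i}_r}$ and contains $end^{m',i}_s$ with $s\not\le r$. That subset also contains $start^{m',i+1}_r$. So $m'=m$, $s=s_i$ and $r=r_{i+1}$, whereas $s_i\le r_{i+1}$. Thus $E$ does not attack $B$, a contradiction. By Lemma 8, $X$ is preferred.

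Conversely, let $X$ be preferred, and take a plan as in Lemma 8. Let $E$ consist of $E_X$, the choices $p_s$ for $s\in C$ and $q_{r,\rho_r}$ for $r\in P$, the rivals of all other choices, and all judges. Then $E$ is conflict-free and successful, has no low member, and satisfies $Cn(E)\cap At=X$. It attacks each $\{c_r\}$ and each choice or rival outside $E$.

In view of Lemma 6(c), admissibility follows once $E$ attacks the support $B$ of each deduction of $loop^m$. This is clear if $B$ contains a choice outside $E$. Otherwise $r_i\to^+s_i$ in the plan for all $i$, so some $s_i\not\le r_{i+1}$. Then $B\vdash\overline{judge^{m,i}_{r_{i+1}}}$, and $B$ contains the less preferred $end^{m,i}_{s_i}$. So $E$ attacks $B$ in reverse.

Finally, each assumption outside $E$ is attacked by $E$ or by $\{\xi\}$, and $E$ attacks neither of these sets. Hence $E$ is complete. ∎

### 6.2 Unbounded Independence

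We use Hanf locality (Fagin, Stockmeyer and Vardi 1995; Libkin 2004, Chapter 4). For every first-order sentence over a finite relational vocabulary, there is a radius $\lambda$ with the following property. Two finite structures agree on the sentence whenever some bijection between them preserves the isomorphism type of each element's radius-$\lambda$ neighbourhood.

**Proposition 10.** *If $\operatorname{ind}(V)$ is infinite, no modular translation captures preferred answer sets over $V$ under complete semantics.*

*Proof.* Suppose $\tau$ does. Take cells $1,\dots,n$. For a partial injection $\eta$ on $\{1,\dots,n\}$ without fixed points, let the only priorities be $f_{\eta(i)}<d_i$. This order is a disjoint union of two-element chains and single points, so the program is over $V$. By Example 9, it has a preferred answer set iff $\eta$ has no cycle. The rules and assumptions of its translation do not depend on $\eta$.

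The *trace* of a set $S$ of assumptions on a cell is the set of its members local to that cell, renamed to a fixed reference cell. The number $t$ of possible traces is finite and independent of $n$. For a set $J$ of cells, let $S|_J$ consist of the members of $S$ that are global or local to a cell in $J$.

*Step 1: attacks have small witnesses.* Let $S\vdash\varphi$. Let $J$ contain the cell of $\varphi$, if $\varphi$ is local, and a cell for each trace of $S$ that occurs, including the empty trace. Map each cell to a cell of $J$ with the same trace, fixing $J$ pointwise. Rename the local sentences of the deduction accordingly. Each rule involves at most one cell, so rules are mapped to rules. The result is a deduction of $\varphi$ with support exactly $S|_J$, using only rules from cells in $J$.

Apply this to a deduction witnessing that $A$ attacks $B$. Include in $J$ the cell of the assumption whose contrary is deduced. For a reverse attack, also include the cell of one less preferred member of the support. (Global assumptions need no cell.) We obtain a set $J$ of at most $t+2$ cells such that $A|_J$ attacks $B|_J$ using only rules from $J$.

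*Step 2: being successful and complete is first-order.* Regard the cells as a structure with the graph of $\eta$ and one unary predicate for each trace of a set $E$. Fix the global part of $E$, for which there are finitely many possibilities.

By Definition 6, $\alpha\prec\beta$ iff there are rules $r,s$ with $(\alpha,\beta)\in\Pi(r,s,\kappa)$, where $\kappa$ is their comparison. Since $\Pi$ commutes with renaming and $\kappa$ can be read from $\eta$, this is first-order in the cells of $\alpha$ and $\beta$. The pairs of supports and conclusions available within at most $t+2$ given cells form, up to renaming, a fixed finite list.

By Step 1, the statements $ok\in Cn(E)$ and $\mathit{fail}\notin Cn(E)$ are therefore first-order. So is "$A$ attacks $B$", when each of $A,B$ is either $E$ or a specified set confined to boundedly many cells and the global assumptions.

To express "$E$ defends $A$", it suffices to consider attackers confined to $t+2$ cells. Indeed, every attacker contains such an attacker by Step 1, and attack is monotone. Quantification over attackers thus becomes $t+2$ first-order quantifiers and a finite conjunction. Quantification over single assumptions is handled in the same way.

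So, for each global part, one first-order sentence, independent of $n$ and $\eta$, says that $E$ is successful and complete. Let $\lambda$ be a Hanf radius for all these sentences.

*Step 3: creating a cycle.* Let $\eta(i)=i+1$ for $i<n$. There is a successful complete extension $E$. For large $n$, the pigeonhole principle gives cells $p<q$ such that $E$ has the same trace on $p+j$ and $q+j$ whenever $|j|\le\lambda+1$. We can take them at distance more than $4\lambda+4$ from each other and from both ends.

Define $\eta'$ like $\eta$, except that $\eta'(p)=q+1$ and $\eta'(q)=p+1$. Every cell keeps its radius-$\lambda$ neighbourhood type. So $E$ is also successful and complete for $\eta'$. But $\eta'$ has the cycle $p+1,\dots,q$, a contradiction. ∎

This completes the proof of Theorem 2.

## 7 Principle I

**Definition 12** (Čyras and Toni 2016b). A framework fulfils *Principle I* for $\sigma$ if $E_0\cup\{\alpha\}$ and $E_0\cup\{\alpha'\}$ are never both $\sigma$ extensions when $\alpha,\alpha'\notin E_0$ and $\alpha'\prec\alpha$.

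The conjecture is that Contraposition guarantees the principle beyond stable semantics. For finite $\mathcal A$, Contraposition makes the grounded and ideal extensions unique (Čyras and Toni 2016b), so the principle holds for them trivially. We treat preferred and complete semantics.

**Theorem 11.** *Every framework with finitely many assumptions that satisfies Contraposition fulfils Principle I for preferred semantics.*

*Proof.* Suppose $E=E_0\cup\{\alpha\}$ and $E'=E_0\cup\{\alpha'\}$ violate the principle. We show that $G=E\cup E'$ is admissible, contradicting maximality.

Suppose $S\vdash\overline\beta$ with $S\cup\{\beta\}\subseteq G$. As $E$ and $E'$ are conflict-free, $S\cup\{\beta\}$ contains both $\alpha$ and $\alpha'$. Contraposing on $\alpha'$ if necessary, we may assume $\beta\ne\alpha$. Contraposing on $\alpha$ then gives $\overline\alpha\in Cn(E')$. Every deduction of $\overline\alpha$ from $E'$ uses $\alpha'$, because $E$ is conflict-free. So $\{\alpha\}$ attacks $E'$ in reverse, and $E'$ does not attack $\{\alpha\}$ normally.

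A reverse counterattack needs $\{\alpha\}\vdash\overline\gamma$ with $\alpha\prec\gamma\in E'$. Conflict-freeness of $E$ excludes $\gamma\in E_0$, and $\alpha'\prec\alpha$ excludes $\gamma=\alpha'$. This contradicts the admissibility of $E'$. Hence $G$ is conflict-free.

A normal attack on $G$ is an attack on $E$ or on $E'$, so $G$ counters it. For reverse attacks we use the following *exchange*. Let $D\vdash\overline\gamma$, where $D$ has a member below $\gamma$. Choose $\mu\prec\gamma$ that is $\prec$-minimal in $D$. By Contraposition, $D^*=(D\setminus\{\mu\})\cup\{\gamma\}$ normally attacks $\{\mu\}$. Give each assumption the weight one plus the number of assumptions above it. Then $D^*$ has smaller total weight than $D$.

Let $\{\beta\}$ attack $G$ in reverse. The exchange yields a subset of $G\cup\{\beta\}$ that normally attacks $G$, and is therefore attacked by $G$. Let $B$ be a lightest subset of $G\cup\{\beta\}$ attacked by $G$.

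If this attack is normal, its target is $\beta$, as $G$ is conflict-free. If it is reverse, the exchange yields a lighter set $D^*\subseteq G\cup\{\beta\}$ that normally attacks some $\{\mu\}\subseteq B$. Were $\mu\in G$, the set $G$ would attack $D^*$, contrary to the choice of $B$. So $\mu=\beta$ and $D^*\subseteq G$. In both cases $G$ attacks $\{\beta\}$, as required. ∎

The conjecture is false for complete semantics, and Theorem 11 needs finiteness.

**Example 13.** Take assumptions $\alpha,\beta,\alpha',\beta'$ and the rules $\overline\alpha\leftarrow\beta$, $\overline\beta\leftarrow\alpha$, $\overline{\alpha'}\leftarrow\beta'$ and $\overline{\beta'}\leftarrow\alpha'$. Let $\alpha'\prec\alpha$ be the only preference. Contraposition holds, yet both $\{\alpha\}$ and $\{\alpha'\}$ are complete.

**Example 14.** Take assumptions $e_1\prec e_2\prec\dots\prec\alpha'\prec\alpha\prec\beta$. For each $C_n=\{\alpha,\alpha',\beta,e_n,e_{n+1}\}$ and each $\gamma\in C_n$, take the rule $\overline\gamma\leftarrow C_n\setminus\{\gamma\}$. Contraposition holds. Let $E_0=\{e_1,e_2,\dots\}$.

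The sets $E_0\cup\{\alpha\}$ and $E_0\cup\{\alpha'\}$ deduce no contraries, so they are conflict-free and suffer no reverse attack. Every normal attacker contains some $C_n\setminus\{e_n\}=C_{n+1}\setminus\{e_{n+2}\}$, which $\{e_{n+2}\}$ attacks in reverse. So both sets are admissible.

A superset of $E_0$ containing two of $\alpha,\alpha',\beta$ is attacked in reverse by the singleton of the third, and that singleton is unattacked. Hence both sets are preferred.

## 8 Related and Future Work

The closest representation results concern other argumentation formalisms. Liao et al. (2017) represent a Brewka–Eiter style procedure by last-link argumentation, for totally ordered abstract norms. Young, Modgil and Rodrigues (2016) represent Brewka's prioritised default logic in ASPIC⁺. Their argument preference is computed from the theory as a whole, and partial orders are treated through linearisations. Wakaki (2014) adds preferences to ABA by selecting among extensions. Theorem 2 differs in keeping the semantics of ABA⁺, translating modularly, and identifying exactly the scales over which this is possible.

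Delgrande, Schaub and Tompits (2003) and Schaub and Wang (2003) compile priorities into program rules. Heyninck, Pardo and Straßer (2017) translate between variants of ABA with and without priorities. The complexity and abstract representation of ABA⁺ are studied by Lehtonen, Wallner and Järvisalo (2019) and Dimopoulos et al. (2024). Our separations do not rest on complexity: they use programs for which the existence of a preferred answer set is just an acyclicity test.

Several techniques are borrowed. Unanswerable self-attacking assumptions such as $\xi$ appear in the examples of Čyras and Toni (2016b), and the exchange in Theorem 11 comes from their proof of the Fundamental Lemma. Using maximality to search for a counterexample follows Dunne and Bench-Capon (2002). Step 3 of Proposition 10 is the edge-switching argument of Fagin, Stockmeyer and Vardi (1995), and Theorem 5(b) is a fooling-set argument (Kushilevitz and Nisan 1997). The gap shown in Example 9 resembles that between Pareto-optimal and completion-optimal database repairs (Staworko, Chomicki and Marcinkowski 2012).

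We leave open which scales can be handled by translations that satisfy full Contraposition. We have also not treated dynamic priorities, or semantics that compare answer sets with one another.

## 9 Conclusions

We determined when flat ABA⁺ modularly captures the preferred answer sets of finite normal programs, under each of the three standard strategies. The correspondence between answer sets and stable extensions survives exactly over interval orders. With a fixed test on extensions, complete semantics reaches exactly the scales with boundedly many independent pairs, and preferred semantics reaches all scales. Under Contraposition, Principle I holds for preferred extensions of finite frameworks, but the conjecture that it holds for all semantics is false.
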